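# A $T^{-4/5}$ Limit on Heterogeneity-aware Rates: Convex Federated Learning with Weakly Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far heterogeneity-aware rates in Federated Learning (FL) can be improved when the global loss is convex but each local loss is only $\rho$-weakly convex. Let the local losses be $G$-Lipschitz, let their gradients differ by at most $\zeta\le 2G$, and let $D_0$ bound the initial distance to a minimizer. For convex clients, the rate $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ has been stated for FedProxLoD and FedProxWLoD, and the optimal exponent of $T$ is known to be $1$. We show that in high dimension the minimax error after $T$ rounds is, up to a factor $\mathcal O(\log T)$,

$$\mathcal R(T)=\frac{\zeta D_0}{T}\,\min\Big\{\Big(1+\frac{\rho D_0T}{\zeta}\Big)^{1/5},\ \sqrt T\Big\}.$$

Thus every fixed $\rho>0$ lowers the optimal exponent to $4/5$, and unrestricted $\rho$ lowers it to $1/2$. The lower bound holds under interpolation and for all randomized algorithms that access the losses through values, gradients and proximal steps. Proximal steps are exact for weights above $\rho$ and return local minimizers otherwise. The upper bound holds with probability $2/3$ for an algorithm that knows $\zeta$, $\rho$ and $D_0$.

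## 1 Introduction

In FL, clients spend local computation to save communication. FedProx (Li et al., 2020) does this by having each client solve a proximal subproblem in every round. A heterogeneity-aware rate quantifies the saving in terms of the dissimilarity $\zeta$ of the local gradients. Anonymous (n.d.) states the rate $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0/\sqrt T)$ for two parameter-free variants, FedProxLoD and FedProxWLoD. That analysis uses no smoothness constant, but it assumes interpolation and the convexity of every local loss. Our objective is to find how much this rate can be improved, and how the answer depends on local convexity.

For convex clients, the exponent of $T$ is settled. Arjevani & Shamir (2015) gave an $\Omega(\zeta D_0/T)$ lower bound for a structured class of algorithms. Woodworth & Srebro (2016) proved $1/T$ lower bounds for randomized algorithms with proximal oracles. Zhang & Jaillet (2025) attained the bound of Arjevani & Shamir under a related similarity measure.

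Less is known when only the average is convex. Convex sums of non-convex functions have been studied with bounded smoothness (Allen-Zhu, 2018; Zhou & Gu, 2019) and with Hessian similarity (Kovalev et al., 2022). Recent minimax results under interpolation also assume smoothness (Novoselov et al., 2026). Analyses of FedProx with weakly convex clients (Li et al., 2020; Yuan & Li, 2022) concern stationarity. For Lipschitz, weakly convex clients with a convex average, we know of no earlier lower bound on rounds beyond $\Omega(\zeta D_0/T)$.

Table 1: Error after $T$ rounds for a convex global loss, where $\kappa=\rho D_0/\zeta$. Our upper and lower bounds differ by a factor $\mathcal O(\log T)$.

| Result | Local losses | Type | Error |
|---|---|---|---|
| FedProxLoD, FedProxWLoD | convex | upper bound, parameter-free | $\widetilde{\mathcal O}(\sqrt{\zeta G}D_0T^{-1/2})$ |
| Arjevani & Shamir; Zhang & Jaillet | convex | lower; upper bound | $\Theta(\zeta D_0T^{-1})$ |
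| **This work** | $\kappa\le 1/T$ | both | $\widetilde\Theta(\zeta D_0T^{-1})$ |
| **This work** | $1/T\le\kappa\le T^{3/2}$ | both | $\widetilde\Theta(\zeta D_0\kappa^{1/5}T^{-4/5})$ |
| **This work** | $\kappa\ge T^{3/2}$ | both | $\widetilde\Theta(\zeta D_0T^{-1/2})$ |

The paper makes two contributions.

**A lower bound for weakly convex clients (in Section 4).** We construct high-dimensional instances on which every algorithm in the oracle model of Section 2 has error $\Omega(\mathcal R(T)/\log T)$. Two clients suffice, and messages may have any size. The number of local queries affects only the required dimension, and only logarithmically. For $G=\zeta$ and unrestricted $\rho$, it follows that no algorithm improves on $\sqrt{\zeta G}D_0/\sqrt T$ by more than a logarithm.

**Matching algorithms (in Section 5).** We combine dual acceleration with multilevel debiasing to attain $\mathcal O(\mathcal R(T))$ with probability $2/3$, given $\zeta$, $\rho$ and $D_0$. This bound does not involve $G$ and does not need interpolation.

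## 2 Setups

There are $n$ clients, and the goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathcal X$, starting from $x^{(0)}\in\mathcal X$.

**Assumption 1** (Convex average). *Each $f_i$ is twice differentiable near $\mathcal X$. The functions $f$ and $f_i+\frac\rho2\|\cdot\|^2$ are convex on $\mathcal X$, where $\rho\ge0$.*

**Assumption 2** (Domain). *$\mathcal X\subset\mathbb R^m$ is closed and convex.*

**Assumption 3** (Minimizer). *$f$ has a minimizer $x^*$ over $\mathcal X$ with $\|x^{(0)}-x^*\|\le D_0$.*

**Assumption 4** (Lipschitz losses). *$\|\nabla f_i\|\le G$ on $\mathcal X$ for all $i$.*

**Assumption 5** (Heterogeneity). *$\|\nabla f_i-\nabla f_j\|\le\zeta$ on $\mathcal X$ for all $i,j$.*

**Assumption 6** (Interpolation). *$x^*$ minimizes every $f_i$ over $\mathcal X$.*

We take $\zeta,D_0>0$ and write $\kappa=\rho D_0/\zeta$. The letters $c,C$ denote positive absolute constants.

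**Definition 1.** *A $(T,K)$-algorithm runs for $T$ rounds. In each round, client $i$ makes at most $K$ adaptive queries of two kinds.*

- *A first-order query $x\in\mathcal X$ returns $f_i(x)$ and $\nabla f_i(x)$.*
- *A proximal query $(y,\mu)\in\mathbb R^m\times(0,\infty)$ returns a local minimizer of $f_i+\frac\mu2\|\cdot-y\|^2$ over $\mathcal X$.*

*All answers become public at the end of the round. The queries and the output $\hat x\in\mathcal X$ are measurable functions of the available answers, the problem constants and a shared random seed.*

**Remark 1.** At $\rho=0$ these are the six assumptions of Anonymous (n.d.), imposed on $\mathcal X$. The model covers local gradient steps, loss evaluations and adaptive proximal weights. It also covers control variates and dual variables, which only shift $y$.

**Remark 2.** If $\mu>\rho$, as in Li et al. (2020), the proximal answer is the unique global minimizer. If $\mu\le\rho$, any local minimizer is a valid answer. Our algorithms use only $\mu>\rho$.

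## 3 Preliminaries

Section 3.1 reduces lower bounds to a deterministic construction, and Section 3.2 recalls an accelerated scheme. Both tools are standard, and Appendix A proves them in the form we need.

### 3.1 Hard chains

Let $[x]_j$ denote $x$ with all coordinates after the $j$-th set to zero.

**Definition 2.** *Let $0<\tau\le D_*$. Functions $\Phi_1,\dots,\Phi_n$ on $\{x\in\mathbb R^{P+1}:\|x\|\le2D_*\}$, with average $\Phi$, form a hard chain with parameters $(P,G_*,\rho_*,D_*,\epsilon_*,\tau)$ if the following hold.*

- *(H1) Each $\Phi_i$ is $G_*$-Lipschitz and $\rho_*$-weakly convex, and $\Phi$ is convex.*
- *(H2) There are a number $\Phi^*$ and a point $x^*$ with $\|x^*\|\le D_*$ such that every $\Phi_i\ge\Phi^*$, with equality when $\|x-x^*\|\le\tau$.*
- *(H3) Suppose $1\le j\le P$ and $|x_k|\le\tau$ for all $k>j$. Then $\Phi(x)\ge\Phi^*+\epsilon_*$, and $\Phi_i(x)=\Phi_i([x]_j)$ for all $i\not\equiv j\pmod 2$.*

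**Lemma 1** (after Woodworth & Srebro, 2016; Woodworth et al., 2018). *Take a hard chain with $P\ge T+1$, and let*

$$m\ge P+1+8(D_*/\tau)^2\ln\big(20(nKT+1)(P+1)\big).$$

*Let $\mathcal X\subset\mathbb R^m$ be the ball of radius $D_0$ around $x^{(0)}=0$. For every $(T,K)$-algorithm, there are $C^\infty$ losses satisfying Assumptions 1–6 with $G=\zeta/2$, and valid answers, such that with probability at least $9/10$,*

$$f(\hat x)-\min_{\mathcal X}f\ \ge\ \epsilon_*\min\Big\{\frac{\zeta D_0}{2G_*D_*},\ \frac{\rho D_0^2}{\rho_*D_*^2}\Big\}.\tag{1}$$

*The second entry is omitted if $\rho_*=0$.*

### 3.2 Acceleration with inexact gradients

Let $\Psi$ be convex with an $M$-Lipschitz gradient on a Euclidean space. Put $a_k=k/(4M)$ and $A_k=\sum_{j\le k}a_j=k(k+1)/(8M)$. Starting from $z_0=v_0$, iterate

$$y_k=\frac{A_{k-1}z_{k-1}+a_kv_{k-1}}{A_k},\qquad v_k=v_{k-1}-a_k\big(\nabla\Psi(y_k)+\xi_k\big),\qquad z_k=\frac{A_{k-1}z_{k-1}+a_kv_k}{A_k}.\tag{2}$$

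**Lemma 2** (after Lan, 2012). *Let $l_k(u)=\Psi(y_k)+\langle\nabla\Psi(y_k),u-y_k\rangle$. For all $u$ and $s\ge1$,*

$$A_s\Psi(z_s)\le\tfrac12\|u-v_0\|^2+\sum_{k=1}^s\Big(a_kl_k(u)+a_k\langle\xi_k,u-v_{k-1}\rangle+a_k^2\|\xi_k\|^2\Big).$$

## 4 Proposed hard instance

**Main idea.** A chain of $\ell$ links, held alternately by two clients, forces error $\zeta D_0/\ell$ for about $\ell$ rounds (Arjevani & Shamir, 2015). A maximum of $N$ offset pieces exposes the pieces one at a time and loses only a factor $\sqrt N$ (Nemirovski, 1994). We put a chain inside each piece, aiming for error $\zeta D_0/(\ell\sqrt N)$ after $N\ell$ rounds. Nested chains also appear in min-max lower bounds (Li et al., 2021).

The difficulty is to split this function between clients, since the $1/T$ upper bound rules out a convex split. We give all clients the same non-convex term, which hides the next piece until the current chain has been traversed. The links of all clients together form a connected path, whose curvature cancels the non-convexity in the average. The links of one client do not form such a path.

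A Lipschitz link loses curvature when it is stretched, so the total stretch must be controlled. On a decreasing nonnegative sequence, the total stretch is at most the first entry. Moreover, the distance to such sequences can be given to every client without revealing a new coordinate. We use this distance to set the scale of the construction.

**Instance construction.** Fix $N\ge1$ and an even $\ell\ge2$, and set

$$P=N\ell,\qquad D_*=140N^{3/2}\ell^{1/2},\qquad \tau=10^{-3}P^{-3}.$$

Call the indices $k_b=(b-1)\ell+1$, for $1\le b\le N+1$, *heads*. For $x\in\mathbb R^{P+1}$, let $w_k=x_k/\sqrt\ell$ at heads and $w_k=x_k$ elsewhere. Write $p_b=w_{k_b}$. *Link* $k\in[P]$ has stretch $d_k=w_k-w_{k+1}$, and *block* $b\in[N]$ consists of the links $I_b=\{k_b,\dots,k_{b+1}-1\}$. Define

$$\delta_b(x)=\sqrt\ell\min_{v_{k_b}\ge\dots\ge v_{P+1}\ge0}\Big(\sum_{k\ge k_b}(|w_k-v_k|-\tau)_+^2\Big)^{1/2},\qquad \hat r(x)=\max\Big\{2,\ \max_{b\in[N]}\big(1+\delta_b(x)-p_b\big)\Big\}.\tag{3}$$

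The minimum is the distance from $w$ to a closed convex set. Hence $\delta_b$ is convex and $\sqrt\ell$-Lipschitz, and $\hat r$ is convex and $2\sqrt\ell$-Lipschitz.

If $\|x\|\le2D_*$, then $\delta_b\le2\sqrt\ell D_*$ and $|p_b|\le\sqrt\ell D_*$, so $\hat r(x)\le4\sqrt\ell D_*$. We first treat the scale $r$ as a free variable on the convex set

$$\Omega=\{(x,r):\|x\|\le2D_*,\ \hat r(x)\le r\le4\sqrt\ell D_*\}.$$

On $\Omega$, put

$$R_b=r+p_b,\qquad z_b=p_{b+1}/R_b,\qquad u_k=\ell d_k/R_b\quad(k\in I_b).$$

Let $\psi(u)=\sqrt{1+u^2}-1$ and $\varphi(u)=u\operatorname{arsinh}u-\psi(u)$. The function $\varphi$ is the hyperbolic entropy of Ghai et al. (2020). It satisfies $\varphi'=\operatorname{arsinh}$, $\varphi''(u)\ge1/(1+|u|)$ and $0\le\varphi(u)\le u^2/2$. We also use the convex functions

$$\sigma(z)=\begin{cases}0&z\le0.4,\\ \frac52(z-0.4)^2&0.4\le z\le0.6,\\ z-\frac12&z\ge0.6,\end{cases}\qquad\quad \alpha(z)=\tfrac12\max\{z,0.1\}-0.15.$$

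On $[0.3,0.7]$, $\alpha$ is the chord of $\sigma$, so $\alpha\ge\sigma$ there. Outside $(0.1,0.9)$ we have $\sigma-\alpha\ge0.1$.

Client $i$ holds the links $k\equiv i\pmod2$. Let $n_i\ge n/3$ be the number of clients with the parity of $i$, and let $c_i=50n/n_i\le150$. For $b\in[N]$ and $k\in I_b$, define

$$\begin{aligned}
E_{i,k}&=R_b\max\Big\{\frac{c_i}{\ell}\varphi(u_k)+\tau\alpha(z_b),\ \tau\sigma(z_b)\Big\},\qquad&\theta_b&=\frac{5r^2}{R_b}-R_b\sigma(z_b),\\
H_0&=-40N-\frac{\tau\ell}2\sum_{b=1}^N\Big(p_{b+1}-\frac{R_b}2\Big),&H_b&=\theta_b+15\delta_b-20b.
\end{aligned}\tag{4}$$

The terms containing $\tau$ create flat regions that survive smoothing. Finally, set

$$V_i=\sum_{k\equiv i}E_{i,k}+\max_{0\le b\le N}H_b,\qquad \Gamma(r)=20r\ln r+Ar\log_2P,\qquad \Phi_i(x)=V_i(x,\hat r(x))+\Gamma(\hat r(x)),\tag{5}$$

where $A$ is the absolute constant of Lemma 6 in Appendix B.

**Lower-bound analysis.** Appendix B proves the following two statements.

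**Lemma 3.** *For $n\ge2$, the functions (5) form a hard chain with $G_*=C\sqrt\ell\log_2P$, $\rho_*=10/\ell$ and $\epsilon_*=20N$.*

**Theorem 1** (Lower bound). *Let $n,T\ge2$, $K\ge1$, $G\ge\zeta/2$ and $m\ge CT^9\log(nKT)$. Let $\mathcal X\subset\mathbb R^m$ be the ball of radius $D_0$ around $x^{(0)}=0$. For every $(T,K)$-algorithm, there are $C^\infty$ losses satisfying Assumptions 1–6, and valid answers, such that with probability at least $9/10$,*

$$f(\hat x)-f(x^*)\ge c\,\frac{\mathcal R(T)}{\log T}.$$

## 5 Matching algorithms

**Main idea.** For $\mu>2\rho$, each $g_i=f_i+\frac\mu2\|\cdot-y\|^2$ is $\frac\mu2$-strongly convex. Let $p(y)$ and $F(y)$ be the minimizer and the minimum of their average $g$ over $\mathcal X$. The Moreau envelope $F$ is convex, has the $\mu$-Lipschitz gradient $\mu(y-p(y))$, and satisfies $F(x^*)=f(x^*)$.

We approximate $p(y)$ by dual acceleration (Nesterov, 2005). We then remove the bias by randomizing the number of rounds (Rhee & Glynn, 2015), and accelerate on $F$. Debiasing Moreau gradients in this way follows Asi et al. (2021).

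**Algorithm construction.** Equip $\{\lambda\in(\mathbb R^m)^n:\sum_i\lambda_i=0\}$ with the inner product $\frac1n\sum_i\langle\lambda_i,\lambda_i'\rangle$. On this space, let

$$\Psi(\lambda)=\frac1n\sum_{i=1}^n\max_{x\in\mathcal X}\big(\langle\lambda_i,x\rangle-g_i(x)\big).$$

The $i$-th maximizer $x_i$ is the answer to the proximal query $(y+\lambda_i/\mu,\mu)$. The gradient of $\Psi$ is $(x_i-\frac1n\sum_jx_j)_i$, and it is $\frac2\mu$-Lipschitz.

The *inner solver* runs (2) on $\Psi$ from $0$, with $M=2/\mu$ and exact gradients. Each step takes one round. If $x_{i,k}$ are the answers in step $k$, its estimate after $s$ rounds is

$$\hat p_s(y)=\frac1{nA_s}\sum_{k\le s}\sum_{i=1}^na_kx_{i,k}.$$

Let $N=\lceil(1+\kappa T)^{2/5}\rceil$.

---

**Algorithm 1** (used when $N\le T/25$)

1. Set $\ell=\lfloor T/(25N)\rfloor$ and $\mu=2\zeta N^{5/2}/(D_0T)$, so that $\mu>2\rho$.
2. Run $N$ steps of (2) on $F$ from $x^{(0)}$, with $M=\mu$. At each point $y=y_k$:
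   - draw a fresh $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$;
   - run the inner solver at $y$ for $2^J\ell$ rounds;
   - use the gradient estimate $\mu(y-\tilde p)$, where $\tilde p=\hat p_\ell+\frac{3^J}2(\hat p_{2^J\ell}-\hat p_{2^{J-1}\ell})$.
3. Output $\hat p_{N\ell}(z_N)$. If the $T$ rounds run out first, output $x^{(0)}$.

---

For large $\rho$, we use one client's gradient as the hint in an optimistic gradient step (Rakhlin & Sridharan, 2013; see also Kovalev et al., 2022).

---

**Algorithm 2** (used when $N>T/25$)

1. Set $S=\lfloor T/2\rfloor$, $\mu=2\zeta\sqrt S/D_0$ and $z_1=x^{(0)}$.
2. For $t=1,\dots,S$:
   - In one round, client 1 starts from $y_0=z_t$ and iterates
   $$y_{k+1}=\arg\min_{x\in\mathcal X}\Big(f_1(x)+\tfrac\mu2\|x-z_t\|^2+\tfrac\rho2\|x-y_k\|^2\Big)$$
   until $\rho\|y_{k+1}-y_k\|\le\zeta$. It sends $x_t=y_{k+1}$.
   - In the next round, all clients send $\nabla f_i(x_t)$. Let $z_{t+1}$ be the projection of $z_t-\nabla f(x_t)/\mu$ onto $\mathcal X$.
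3. Output $\frac1S\sum_tx_t$.

---

**Convergence analysis.** Appendix C proves the following theorem.

**Theorem 2** (Upper bound). *Suppose that Assumptions 1–5 hold and $T\ge2$. With probability at least $2/3$, the selected algorithm satisfies*

$$f(\hat x)-f(x^*)\le C\,\mathcal R(T).$$

*Algorithm 1 has $K=1$. Algorithm 2 is deterministic and has $K\le1+\rho G^2/(\mu\zeta^2)$.*

Taking $n=2$, $G=\rho=D_0=1$ and $\zeta=2$ in both theorems gives a statement about proximal splitting.

**Corollary 1.** *Consider a convex average of two twice differentiable, $1$-Lipschitz, $1$-weakly convex functions on a unit ball of unrestricted dimension. The number of proximal evaluations, with weights above $1$, needed to reach error $\epsilon$ with probability $2/3$ is $\widetilde\Theta(\epsilon^{-5/4})$.*

For two convex summands, the corresponding number is $\Theta(\epsilon^{-1})$ (Woodworth & Srebro, 2016).

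## 6 Conclusion

We characterized, up to one logarithm, the high-dimensional minimax rate of heterogeneity-aware FL with a convex average and weakly convex clients. With tuned parameters, the factor $\sqrt{\zeta G}$ in the rate of FedProxLoD and FedProxWLoD can be replaced by $\zeta$ throughout this class. The exponent $1/2$ can be raised to $1$ for convex clients and to $4/5$ for any fixed $\rho>0$. It cannot be raised when $\rho$ is unrestricted.

## A Proofs for the preliminaries

The arguments in this section are known ones, adapted to our definitions.

### A.1 Proof of Lemma 1

Convolve each $\Phi_i$ with one $C^\infty$ probability density supported in the ball of radius $\tau/2$. The resulting functions $\tilde\Phi_i$ are $C^\infty$ and satisfy (H1) on the open ball of radius $\frac32D_*$. By (H2), they all attain their minimum $\Phi^*$ at $x^*$. They satisfy (H3) with $\tau/2$ in place of $\tau$.

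Let $U$ be a uniformly random $m\times(P+1)$ matrix with orthonormal columns $U_1,\dots,U_{P+1}$. Let $s=D_*/D_0$, let $a$ be the minimum in (1), and put

$$f_i(x)=a\tilde\Phi_i(sU^\top x).$$

Then $\|\nabla f_i\|\le asG_*\le\zeta/2$ and $as^2\rho_*\le\rho$. Assumptions 1–6 hold, with common minimizer $Ux^*/s$.

For client $i$ and round $t$, let $j\in\{t,t+1\}$ satisfy $j\not\equiv i\pmod 2$. In the *ideal run*, the queries of this client in this round are answered using $a\tilde\Phi_i([sU^\top x]_j)$. Proximal queries return the lexicographically smallest global minimizer.

By induction, the ideal transcript after round $t$ depends only on the seed and $U_1,\dots,U_{t+1}$. Hence each first-order query point and each proximal answer of client $i$ in round $t$ depends only on the seed and $U_1,\dots,U_j$. The same holds for the output, with $j=T+1$.

Let $x\in\mathcal X$ be one of these at most $nKT+1$ points, and let $k>j$. Given the seed and $U_1,\dots,U_j$, the vector $U_k$ is uniform on the unit sphere of a subspace of dimension $q=m-j$. The cap bound $\Pr(|\langle U_k,x\rangle|\ge\gamma D_0)\le2e^{-q\gamma^2/2}$ (Ball, 1997) gives

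$$\Pr\big(s|\langle U_k,x\rangle|\ge\tau/2\big)\le2\exp\Big(-\frac{(m-P-1)\tau^2}{8D_*^2}\Big).$$

By a union bound, none of these events occurs with probability at least $9/10$. In that case (H3) shows that the truncated and true losses agree near every query point and proximal answer. All ideal answers are then valid, and the output has error at least $a\epsilon_*$.

Let the true oracle return the ideal answer whenever it is valid, and any valid answer otherwise. The two runs coincide on the event above. Averaging over $U$ gives a fixed instance with the stated probability. $\square$

### A.2 Proof of Lemma 2

Write $h=v_k-v_{k-1}$, so that $z_k-y_k=a_kh/A_k$. Smoothness, the inequality $2Ma_k^2\le A_k$, and $l_k\le\Psi$ give

$$A_k\Psi(z_k)\le A_kl_k(z_k)+\tfrac14\|h\|^2\le A_{k-1}\Psi(z_{k-1})+a_kl_k(v_k)+\tfrac14\|h\|^2.$$

Since $a_k\nabla\Psi(y_k)=-h-a_k\xi_k$,

$$a_k\big(l_k(v_k)-l_k(u)\big)=\tfrac12\|u-v_{k-1}\|^2-\tfrac12\|u-v_k\|^2-\tfrac12\|h\|^2+a_k\langle\xi_k,u-v_{k-1}\rangle-a_k\langle\xi_k,h\rangle.$$

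The last term is at most $a_k^2\|\xi_k\|^2+\frac14\|h\|^2$. Combine the two displays and sum over $k$. $\square$

## B Analysis of the proposed hard instance

**Proof sketch.** Lemmas 4 and 5 bound the stretch within one block and over all blocks. They yield the Lipschitz bound (Lemma 6) and the convexity properties (Lemma 7) in the variables $(x,r)$. Substituting $r=\hat r(x)$ then gives Lemma 3, and Lemma 1 gives Theorem 1. Dots denote derivatives along a line segment.

**Lemma 4.** *On $\Omega$, every $b\in[N]$ satisfies*

$$\max\{1,r/2\}\le R_b\le10^3P^2,\qquad p_{b+1}\le3R_b,\qquad \frac1\ell\sum_{k\in I_b}|u_k|\le4.$$

*Moreover, $|H_0+40N|\le\frac12$.*

*Proof.* Let $v$ attain the minimum in (3), and put $e_k=w_k-v_k$ for $k\ge k_b$. Since $r\ge\hat r(x)$,

$$\sqrt\ell\|e\|\le\delta_b+\tau\sqrt{\ell(P+1)}\le\delta_b+1\le R_b.$$

Thus $R_b\ge1$ and $p_b\ge-\|e\|\ge-R_b$, so $r=R_b-p_b\le2R_b$. Also $v_{k_b}\le p_b+\|e\|\le2R_b$, and hence $p_{b+1}\le v_{k_b}+\|e\|\le3R_b$. We obtain

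$$\sum_{k=k_b}^P(v_k-v_{k+1})\le2R_b,\qquad \ell\sum_{k=k_b}^P(e_k-e_{k+1})^2\le4R_b^2.\tag{6}$$

The terms of the first sum are nonnegative. By Cauchy–Schwarz, $\sum_{k\in I_b}|d_k|\le4R_b$, which is the bound on the $u_k$.

Finally, $R_b$ and $|p_{b+1}-R_b/2|$ are at most $5\sqrt\ell D_*\le10^3P^2$. The bound on $H_0$ follows from $\tau P\cdot10^3P^2=1$. $\square$

**Lemma 5.** *On $\Omega$, we have $\frac1\ell\sum_{k=1}^P\psi(u_k)\le156\log_2P$.*

*Proof.* Group the blocks by the value of $\lfloor\log_2R_b\rfloor$. By Lemma 4 there are at most $13\log_2P$ groups.

Let $b$ be the first block of a group, and take $v,e$ for this $b$. Every block $b'$ in the group satisfies $b'\ge b$ and $R_{b'}\ge R_b/2$. The function $\psi$ is $1$-Lipschitz and $\psi(t)\le t^2/2$, so $\psi(s+t)\le|s|+t^2/2$. By (6), the group contributes at most

$$\frac2{R_b}\sum_{k\ge k_b}(v_k-v_{k+1})+\frac{2\ell}{R_b^2}\sum_{k\ge k_b}(e_k-e_{k+1})^2\le12.\qquad\square$$

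**Lemma 6.** *There is an absolute constant $A$ such that, on $\Omega$,*

$$|V_i(x,r)-V_i(x',r')|\le A\log_2P\,\big(\sqrt\ell\|x-x'\|+|r-r'|\big).$$

*Proof.* Along a segment in $\Omega$, we have $\|\dot d\|\le2\|\dot x\|$, $|\dot p_b|\le\|\dot x\|$ and $|\dot R_b|\le\|\dot x\|+|\dot r|$.

The function $\frac R\ell\varphi(\ell d/R)$ has partial derivatives $\operatorname{arsinh}u$ in $d$ and $-\psi(u)/\ell$ in $R$, where $u=\ell d/R$. The functions $R\sigma(p/R)$ and $R\alpha(p/R)$ are $1$-Lipschitz in each variable. Therefore, almost everywhere,

$$|\dot E_{i,k}|\le150\Big(|\operatorname{arsinh}u_k|\,|\dot d_k|+\frac{\psi(u_k)}\ell|\dot R_b|\Big)+\tau\big(|\dot p_{b+1}|+|\dot R_b|\big).$$

The inequality $\cosh t-1\ge t^2/2$ gives $\operatorname{arsinh}^2u\le2\psi(u)$. Summing over $k$, and using Cauchy–Schwarz, Lemma 5 and $\tau P\le1$, we get

$$\sum_k|\dot E_{i,k}|\le C\sqrt{\ell\log_2P}\,\|\dot x\|+C\log_2P\,(\|\dot x\|+|\dot r|).$$

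Since $r/R_b\le2$, the partial derivatives of $\theta_b$ in $r$, $R_b$ and $p_{b+1}$ are at most $20$ in absolute value. Hence every $H_b$, including $H_0$, satisfies $|\dot H_b|\le C(\sqrt\ell\|\dot x\|+|\dot r|)$, and so does their maximum. $\square$

**Lemma 7.** *The following functions are convex on $\Omega$:*

*(i) $V_i+\Gamma(r)+5\sum_{b=1}^{N+1}p_b^2$, for every $i$;*

*(ii) $\frac1n\sum_iV_i$.*

*Proof.* Each $E_{i,k}$ is the perspective of a convex function, composed with the linear map $(x,r)\mapsto(\ell d_k,p_{b+1},R_b)$. It is therefore convex. So are $r^2/R_b$, $\delta_b$ and $H_0$.

(i) Along a segment, $R_b\sigma(z_b)$ is $C^1$ and piecewise $C^2$. Its second derivative is

$$\frac{\sigma''(z_b)}{R_b}\big(\dot p_{b+1}-z_b\dot p_b-z_b\dot r\big)^2\le\frac{10}{R_b}\big(\dot p_{b+1}^2+\dot p_b^2+\dot r^2\big)\le10\dot p_{b+1}^2+10\dot p_b^2+\frac{20\dot r^2}r.$$

Here we used Lemma 4, the bound $\sigma''\le5$, and the fact that $\sigma''$ vanishes outside $[0.4,0.6]$. Thus $H_b+20r\ln r+5\sum_ap_a^2$ is convex for every $b$, and so is the maximum over $b$.

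(ii) Let $\bar E_b=\frac1n\sum_i\sum_{k\in I_b,\,k\equiv i}E_{i,k}$, which is convex. We have

$$\frac1n\sum_iV_i=\max_{0\le b\le N}\Big(H_b+\sum_{a=1}^N\bar E_a\Big).$$

It therefore suffices to show that $\bar E_b+\theta_b$ is convex for each $b\in[N]$. Convexity is a local property, so we check it on three relatively open convex sets that cover $\Omega$.

On $\{z_b<0.4\}$ and on $\{z_b>0.6\}$, the function $R_b\sigma(z_b)$ is affine, so $\theta_b$ is convex.

On $\{0.3<z_b<0.7\}$, the first entry attains the maximum in $E_{i,k}$, and $R_b\alpha(z_b)$ is affine. Each link has average weight $\frac1n\sum_{i\equiv k}c_i=50$. Put $\beta=r/R_b$ and $\bar u=\frac1\ell\sum_{k\in I_b}u_k=(p_b-p_{b+1})/R_b$, so that $z_b=1-\beta-\bar u$. Up to an affine function, $\bar E_b+\theta_b$ equals $R_b\,\Xi(u,\beta)$, where

$$\Xi(u,\beta)=\frac{50}\ell\sum_{k\in I_b}\varphi(u_k)+5\beta^2-\sigma(1-\beta-\bar u).$$

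On the convex set $\{\frac1\ell\sum_k|u_k|\le4\}$, Cauchy–Schwarz gives

$$\dot{\bar u}^2\le\Big(\frac1\ell\sum_k(1+|u_k|)\Big)\Big(\frac1\ell\sum_k\varphi''(u_k)\dot u_k^2\Big)\le\frac5\ell\sum_k\varphi''(u_k)\dot u_k^2.$$

Along segments in $(u,\beta)$, it follows that

$$\ddot\Xi\ge10\dot{\bar u}^2+10\dot\beta^2-5(\dot{\bar u}+\dot\beta)^2\ge0.$$

So $\Xi$ is convex on this set, and by Lemma 4 our arguments lie in it. The perspective $R_b\,\Xi(u,\beta)$ is thus convex in $(\ell d,r,R_b)$, which depends linearly on $(x,r)$. $\square$

### B.1 Proof of Lemma 3

**(H1).** By Lemma 6 and $\Gamma'\ge A\log_2P$, the function $V_i+\Gamma$ is nondecreasing in $r$ on $\Omega$. Substituting the convex function $\hat r$ into a convex function that is nondecreasing in $r$ preserves convexity. Lemma 7 therefore shows that $\Phi$ and $\Phi_i+5\sum_bp_b^2$ are convex.

Since $p_b^2=x_{k_b}^2/\ell$, each $\Phi_i$ is $(10/\ell)$-weakly convex. Lemma 6, the bound $\Gamma'\le C\log_2P$ on $\Omega$, and the Lipschitz constant of $\hat r$ give $G_*=C\sqrt\ell\log_2P$.

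For the other two properties we use the implication

$$|d_k|\le2\tau\ \text{ and }\ z_b\notin(0.1,0.9)\quad\Longrightarrow\quad E_{i,k}=\tau R_b\sigma(z_b)\qquad(k\in I_b).\tag{7}$$

It holds because $\frac{c_i}\ell\varphi(u_k)\le300\ell\tau^2\le0.1\tau$ and $\sigma(z_b)-\alpha(z_b)\ge0.1$.

**(H2).** We have $E_{i,k}\ge\tau R_b\sigma(z_b)\ge\tau(p_{b+1}-R_b/2)$, and each client holds $\ell/2$ links of every block. Bounding the maximum in (5) from below by $H_0$ gives

$$\Phi_i\ge\Phi^*:=-40N+\Gamma(2).$$

Let $x^*$ be the point with $w_k=80N$ for all $k$. Then $\|x^*\|^2\le3N\ell(80N)^2\le D_*^2$.

Suppose $\|x-x^*\|\le\tau$. Then every $\delta_b=0$, $\hat r=2$, every $|d_k|\le2\tau$, and every $z_b\ge0.9$. By (7), $E_{i,k}=\tau(p_{b+1}-R_b/2)$. For $b\ge1$,

$$H_b=\frac{20}{R_b}-p_{b+1}+\frac{R_b}2-20b\le-40N-18<H_0.$$

Hence $\Phi_i(x)=\Phi^*$.

**(H3).** Consider the points with $|x_k|\le\tau$ for all $k>j$, and let $b$ be the block containing link $j$. Call a quantity *known* if, on these points, it depends only on $x_1,\dots,x_j$.

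In (3), setting $v_k=0$ for $k>j$ preserves feasibility and removes all terms with $k>j$. Thus every $\delta_a$ is known, and $\delta_a=0$ for $a>b$. For $a>b$ we also have $1+\delta_a-p_a<2$, so $r=\hat r(x)$ is known.

For $a\ge b$ we have $|z_a|\le\tau$, and $\sigma$ and $\alpha$ are constant on this range. It follows that $H_1,\dots,H_b$ are known, as are all $E_{i,k}$ with $k<j$. By (7), $E_{i,k}=0$ for $k>j$.

It remains to show that no other $H_a$ attains the maximum. First, $H_b\ge-20b>H_0$. Next, for $a>b$,

$$H_a\le\frac{5r^2}{r-\tau}-20(b+1)\le6r-20-20b.\tag{8}$$

If $r=2$, the right side of (8) is below $H_b$. If $r>2$, then $r=1+\delta_{a'}-p_{a'}$ for some $a'\le b$, that is, $\delta_{a'}=R_{a'}-1$. Lemma 4 and $\sigma(z)\le z_+$ then give

$$H_{a'}\ge-3R_{a'}+15(R_{a'}-1)-20b\ge6r-15-20b,$$

which exceeds the right side of (8).

The maximum is therefore known, and the only term of $\Phi_i$ that may fail to be known is $E_{i,j}$. This term is absent when $i\not\equiv j$. Finally, $E_{i,k}\ge0$ and $H_b\ge-20N$ give $\Phi_i(x)\ge\Phi^*+20N$ for all $i$. $\square$

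### B.2 Proof of Theorem 1

**Case $\kappa T\ge1$.** Take $N=\lfloor\min\{(\kappa T)^{2/5},T\}\rfloor$ and $\ell=2\lceil T/N\rceil$. Then $T+1\le P\le4T$ and $(D_*/\tau)^2\le CT^9$. By Lemmas 1 and 3, the error is at least

$$c\min\Big\{\frac{\zeta D_0\sqrt N}{T\log T},\ \frac{\rho D_0^2}{N^2}\Big\}.$$

Since $N^{5/2}\le\kappa T$, the second entry is at least $\zeta D_0\sqrt N/T$. The claim follows from $\sqrt N\ge c\min\{(1+\kappa T)^{1/5},\sqrt T\}$.

**Case $\kappa T<1$.** Here $\mathcal R(T)\le2\zeta D_0/T$, and a convex chain of the kind used by Arjevani & Shamir (2015) and Woodworth & Srebro (2016) suffices. Take $P=T+1$, $\tau=1/(4P+6)$ and $x_0=1$, and let

$$\Phi_i(x)=\Big(\sum_{0\le k\le P,\ k\equiv i}(|x_k-x_{k+1}|-2\tau)_+^2\Big)^{1/2}.$$

These functions are convex and $\sqrt2$-Lipschitz. They vanish within distance $\tau$ of $x^*=(1,\dots,1)$, so we take $D_*=\sqrt{P+1}$.

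If $|x_k|\le\tau$ for all $k>j$, the terms with $k>j$ vanish, and

$$\sum_{k=0}^P(|x_k-x_{k+1}|-2\tau)_+\ge1-(2P+3)\tau=\tfrac12.$$

Each parity class contains at least $n/3$ clients. Hence (H3) holds with $\epsilon_*=1/(6\sqrt{P+1})$, and Lemma 1 gives error at least $c\zeta D_0/T$. $\square$

## C Convergence analysis of the matching algorithms

**Lemma 8.** *Under Assumptions 1, 2 and 5, if $\mu>2\rho$, the inner solver satisfies*

$$g(\hat p_s)-F(y)\le\frac{8\zeta^2}{\mu s^2},\qquad\|\hat p_s-p(y)\|\le\frac{4\zeta}{\mu s}.$$

*Proof.* Choosing $x=p(y)$ in every maximum shows that $\Psi\ge-F(y)$. The linearizations in Lemma 2 are $l_k(u)=\frac1n\sum_i(\langle u_i,x_{i,k}\rangle-g_i(x_{i,k}))$.

Take $u_i=\nabla f_i(\hat p_s)-\nabla f(\hat p_s)$. These vectors sum to zero, and each has norm at most $\zeta$. By convexity of $g_i$,

$$g_i(x_{i,k})\ge g_i(\hat p_s)+\langle\nabla g(\hat p_s)+u_i,\ x_{i,k}-\hat p_s\rangle.$$

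Averaging with weights $a_k/(nA_s)$ gives $\sum_ka_kl_k(u)\le-A_sg(\hat p_s)$. Lemma 2 now yields $g(\hat p_s)-F(y)\le\zeta^2/(2A_s)$, where $A_s\ge\mu s^2/16$. The distance bound follows because $g$ is $\mu$-strongly convex. $\square$

### C.1 Proof of Theorem 2

**Algorithm 1.** First ignore the limit of $T$ rounds. By Lemma 8,

$$\|\hat p_{2^j\ell}-\hat p_{2^{j-1}\ell}\|\le\frac{12\zeta}{2^j\mu\ell}.$$

The series for $\mathbb E\tilde p$ therefore converges absolutely, and it telescopes to $p(y)$. Given the past, the gradient error $\xi_k=\mu(p(y_k)-\tilde p)$ has mean zero and satisfies

$$\mathbb E\|\xi_k\|^2\le\sum_{j\ge1}\frac{3^j}2\cdot\frac{144\zeta^2}{4^j\ell^2}=\frac{216\zeta^2}{\ell^2}.$$

Apply Lemma 2 to $F$ with $u=x^*$, using $l_k(x^*)\le f(x^*)$ and $\sum_{k\le N}a_k^2\le a_NA_N$. Then apply Lemma 8 at $y=z_N$, using $f\le g$. This gives

$$\mathbb Ef(\hat x)-f(x^*)\le\frac{4\mu D_0^2}{N^2}+\frac{54\zeta^2N}{\mu\ell^2}+\frac{8\zeta^2}{\mu N^2\ell^2}\le C\frac{\zeta D_0\sqrt N}T\le C'\mathcal R(T),$$

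where we used $\ell\ge T/(50N)$ and the value of $\mu$.

Since $\mathbb E2^J=4$, step 2 takes $4N\ell$ rounds in expectation. By Markov's inequality, with probability at least $2/3$, both this number of rounds and the error are at most six times their expectations. On that event the run uses at most $25N\ell\le T$ rounds, so the limit does not interrupt it.

**Algorithm 2.** The function $f_1+\frac\mu2\|\cdot-z_t\|^2$ can fall at most $G^2/(2\mu)$ below its value at $z_t$. Each local step that fails the stopping test decreases it by at least $\zeta^2/(2\rho)$, and no step fails if $\rho=0$. This gives the bound on $K$.

Let $h_t=\nabla f_1(x_t)+\rho(y_{k+1}-y_k)$ at the last local step. Then $\|h_t-\nabla f(x_t)\|\le2\zeta$. The optimality conditions for $z_{t+1}$ and $x_t$, together with Young's inequality, give

$$\begin{aligned}
\langle\nabla f(x_t),z_{t+1}-x^*\rangle&\le\tfrac\mu2\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|z_{t+1}-z_t\|^2\big),\\
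\langle h_t,x_t-z_{t+1}\rangle&\le\tfrac\mu2\big(\|z_{t+1}-z_t\|^2-\|x_t-z_{t+1}\|^2\big),\\
\langle\nabla f(x_t)-h_t,x_t-z_{t+1}\rangle&\le\tfrac{2\zeta^2}\mu+\tfrac\mu2\|x_t-z_{t+1}\|^2.
\end{aligned}$$

Add these inequalities, sum over $t$, and use the convexity of $f$:

$$f(\hat x)-f(x^*)\le\frac{\mu D_0^2}{2S}+\frac{2\zeta^2}\mu=\frac{2\zeta D_0}{\sqrt S}.$$

When $N>T/25$, we have $(1+\kappa T)^{1/5}\ge\sqrt{T/50}$. The last bound is then at most $C\mathcal R(T)$. $\square$

## D Limitations and future work

A factor $\log T$ separates Theorems 1 and 2, and we did not optimize the dimension in Theorem 1. The lower bound does not cover clients that globally minimize non-convex subproblems or read a symbolic description of their losses.

The lower bound applies in particular to parameter-free methods, but our matching algorithms use $\zeta$, $\rho$, $D_0$ and $T$. Algorithm 1 is also randomized. Whether a deterministic or a parameter-free method attains the exponent $4/5$ remains open.
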